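# Making Black-Box On-Line Forecasters Self-Confident

Claude

*Autonomous unpublished manuscript*

A self-confident bound is a regret bound in which the loss incurred takes the place of the number of trials. Such bounds are usually proved by tuning the learning rate of a particular algorithm. We show that, for scalar predictions made after the instance is seen, they follow from worst-case regret bounds alone. Our reduction calls an arbitrary deterministic forecaster of binary labels on fictitious label sequences. Suppose the forecaster has regret at most $B(f,n)$ within $n$ trials against a comparator $f$ with values in $[-1,1]$. On integer gradients whose squares sum to $V$, the reduction then has regret at most $B(f,(1+\alpha)V)+O(\sqrt{V/\alpha})$, for any chosen $\alpha\in(0,1]$. It knows neither $B$ nor $V$, and it makes $O(V^{3/2})$ calls per trial. Given the horizon, every bound $\sqrt{k(f)n}$ thus yields, with polynomial overhead, expected square loss $L_f+O(\sqrt{(k(f)+1)L_f}+k(f)+1)$ on any fixed sequence of real labels. For every class of real functions we determine the best coefficient of $\sqrt{L_f}$ up to a universal factor. We also treat randomized classification, countably many features, shifting targets, and Perceptron-like algorithms in arbitrary norms.

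*Key Words:* on-line regression; small-loss bounds; black-box reductions; Skorokhod embedding.

## 1. INTRODUCTION

An on-line learner repeatedly sees an instance, predicts its label, and pays a loss. Its regret is the amount by which its total loss exceeds that of a comparator $f$. The basic guarantee in this model is a regret of order $\sqrt{kT}$ over $T$ trials, where $k$ measures the complexity of the comparator.

Auer, Cesa-Bianchi, and Gentile [2] obtained a stronger guarantee for the $p$-norm algorithms. They set the learning rate from the algorithm's own loss, a method they called *self-confident*, and proved bounds of the form

$$L_T\le L_f+O\big(\sqrt{kL_f}+k\big). \tag{1}$$

Here $L_T$ and $L_f$ are the total losses of the algorithm and of the comparator. The noise level need not be known, and for the square loss the labels need not be bounded. Their argument requires a mirror map with bounded Bregman divergence. They asked whether it could be carried further, in particular to countably many features and to shifting targets.

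We show that (1) requires no mirror map and no learning rate. For scalar predictions and bounded comparators, *any* deterministic algorithm with a worst-case regret bound can be converted into one in which the sum of squared gradients replaces the number of trials. The conversion only queries the given algorithm. It preserves the dependence of the bound on the comparator, at an additive cost comparable to the regret of a one-dimensional problem.

Section 2 presents this reduction. Section 3 derives the following results.

- A regret bound $\sqrt{k(f)n}$ gives (1), with $k(f)+1$ in place of $k$, for all $[-1,1]$-valued $f$ at once and for every nonnegative smooth convex loss. If the horizon is known, a randomized version has polynomial overhead. If it is not, a compactness argument gives an algorithm with the same form of bound.
- For an arbitrary class and a given horizon, (1) holds with $k$ of order $R_T^2/T$, where $R_T$ is the sequential Rademacher complexity. There is no logarithmic factor. For the square loss with unrestricted labels, this value of $k$ is optimal for every class.
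- The bound sought in [2] for countably many features is attainable once a necessary additive constant is included in the divergence.
- In any normed space, a Perceptron-like hinge loss bound already implies (1).

The rest of this section explains the difficulty on an example, discusses earlier work, and fixes the model.

### 1.1. A Motivating Example

Let $A$ predict labels $\pm1$ with regret at most $\sqrt{kn}$ in $n$ trials. We want to use it for square loss regression with labels in $[-1,1]$. Write $r_t$ for the residual in trial $t$.

The natural reduction passes the sign of $r_t$ to $A$ with probability proportional to $|r_t|$. Its regret is of order $\sqrt{k\sum_t|r_t|}$. On noise-free data this bounds the loss only by $O(k^{2/3}T^{1/3})$, whereas (1) promises $O(k)$. We need $\sum_t r_t^2$ under the root.

Measure the residuals in a small unit, so that they become integers. A residual $m$ should then consume about $m^2$ trials of $A$. However, $A$ may change its prediction arbitrarily during those trials, and we must commit to one prediction before we know even the order of magnitude of $m$. For gradient descent, the learning rate limits how fast predictions move. A black box offers no such control.

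### 1.2. Reductions vs Tuning

Self-confident tuning has been extended to mirror descent with smooth losses [22] and to shifting comparators [29]. For experts with a prior, [13, 14, 16] give small-loss or second-order bounds with additional iterated logarithms. Recent results for specific domains include [7, 15]. Each of these works designs and analyzes its own algorithm. The reductions of Cutkosky and Orabona [5] preserve gradient-dependent bounds, but their components must already have such bounds.

A second line of work proves existence theorems. Srebro, Sridharan, and Tewari [23] showed that mirror descent is nearly optimal for symmetric convex linear problems. Gatmiry, Schneider, and Jegelka [8] removed the logarithmic loss for $\sqrt T$ rates, using a regularizer computed in time exponential in the dimension. For those problems, with one constant $k$ for all comparators, the existence of an algorithm satisfying (1) follows from their work. Our reduction adds polynomial overhead, comparator-dependent bounds, arbitrary rates, and control of the leading constant.

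For general classes, [22] gives bounds like (1) for i.i.d. data, with polylogarithmic factors. Rakhlin and Sridharan obtain on-line small-loss bounds from covering numbers [18]. They also pass from the growth of $R_T$ to variation-dependent bounds, losing a logarithm or part of the exponent [19]. We know of no earlier black-box reduction from a worst-case regret bound to (1) for the square loss.

### 1.3. The Learning Model

Instances come from an arbitrary set. A *forecaster* $A$ is a deterministic map. It takes a finite sequence $s=((x'_1,\sigma_1),\dots,(x'_n,\sigma_n))$ of examples with labels $\sigma_i=\pm1$, together with a new instance $x$, and returns a real number $A(s,x)$. One evaluation is a *call*. We write $|s|=n$ and define the *gain*

$$G(s)=\sum_{i=1}^n\sigma_iA(s_{<i},x'_i),$$

where $s_{<i}$ consists of the first $i-1$ examples. The regret against a function $f$ is $\sum_i\sigma_if(x'_i)-G(s)$. For values in $[-1,1]$, this is the regret in the absolute loss $|\sigma-a|=1-\sigma a$.

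Let $x_1,\dots,x_T$ be the instances that actually occur. A *replay* consists of some copies of $x_1$, then some copies of $x_2$, and so on, with arbitrary labels $\pm1$. Any of these blocks may be empty. A *comparator* is a vector $v=(v_1,\dots,v_T)$ of predictions. If the labels in the $t$th block of a replay $s$ sum to $j_t$, we put

$$\operatorname{Reg}(s,v)=\sum_{t=1}^Tj_tv_t-G(s).$$

We say that *$A$ has bound $B$ against $v$* if $\operatorname{Reg}(s,v)\le B(n)$ for all $n\ge0$ and all replays with $|s|\le n$.

An ordinary regret bound against $f$ is such a bound for $v_t=f(x_t)$. Shifting bounds are covered too, since repeating or deleting trials does not increase the movement of the comparator. Our algorithms are never told $B$. Each theorem therefore applies to all comparators at once, each with its own $B$.

### 1.4. Outline of the Proof Technique

Suppose the next integer residual will be $-a$ or $b$. Feed $A$ copies of the current instance with random labels until their sum reaches $-a$ or $b$. The expected gain of $A$ is zero, and the expected number of copies is the expected squared residual. This is Skorokhod's embedding [21]. Its connection with pathwise hedging is known in finance [10, 26], and a related splitting argument appears in the theory of type 2 spaces [12].

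Three further steps make it an algorithm. First, one table of polynomial size replaces all the random walks. Second, the inequalities obtained for the pairs $(a,b)$ say exactly that a single prediction works for every residual. Third, we keep a budget $Z$ of unused fictitious trials and assign it a value proportional to $\sqrt Z$. This keeps the length of the replay under control on every sequence. The price of one fictitious trial is then of order $1/\sqrt Z$, and it plays the role of the learning rate in [2].

We use two elementary facts:

$$\sqrt{Z+\Delta}-\sqrt Z\ \ge\ \frac{1}{2\sqrt Z}\Big(\Delta-\frac{\Delta^2}{Z}\Big)\qquad(Z>0,\ \Delta\ge-Z), \tag{2}$$

$$x\le a+\sqrt{bx}\ \Longrightarrow\ x\le a+\sqrt{ab}+b\qquad(x,a,b\ge0). \tag{3}$$

For (2), put $z=\Delta/Z$ and $q=\sqrt{1+z}$. Then $1+z/2-q=(q-1)^2/2\le z^2/2$. For (3), the hypothesis gives $\sqrt x\le\sqrt a+\sqrt b$, which we substitute into its right-hand side.

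## 2. THE REPLAY ALGORITHM

In this section the learner sees $x_t$, predicts $p_t$, and then receives an arbitrary integer $m_t$. Its regret against $v$ is $\sum_tm_t(v_t-p_t)$. The algorithm, called Replay, appears in Fig. 1.

---

**Parameters:** a forecaster $A$ and $\alpha\in(0,1]$. Put $\beta=1+\alpha$ and $\kappa=12/\sqrt\alpha$.

**Initialization:** $s$ is empty and $Z=0$.

**For** $t=1,2,\dots$:

- Receive $x_t$. Put $N=\lfloor\sqrt{\alpha Z/8}\rfloor$ and $H=\lfloor Z\rfloor$.
- Fill a table with cells $(n,j)$, where $0\le n\le H$ and $|j|\le N$. Each cell is empty or holds one sequence $s_{n,j}$. Row $0$ holds only $s_{0,0}=s$. For $n=0,\dots,H-1$, each nonempty cell $(n,j)$ offers the sequence $s_{n,j}$ extended by $(x_t,\sigma)$ to cell $(n+1,j+\sigma)$, for each $\sigma=\pm1$ with $|j+\sigma|\le N$. A cell keeps an offered sequence of *least* gain.
- Let $g(n,j)=G(s_{n,j})-G(s)$. For an integer $m$ define
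$$h(m)=\min_{(n,j)\text{ nonempty}}\Big\{g(n,j)+|m-j|-\kappa\big(\sqrt{Z+\beta m^2-n}-\sqrt Z\big)\Big\}.$$
- Predict $p_t=\max\{-1,\ h(1)/1,\ \dots,\ h(N)/N\}$.
- Receive $m_t$. Let $(n_t,j_t)$ attain the minimum in $h(m_t)$. Set $s\leftarrow s_{n_t,j_t}$ and $Z\leftarrow Z+\beta m_t^2-n_t$.

**FIG. 1.** The algorithm Replay.

---

Since $n_t\le Z$, the budget $Z$ never becomes negative.

**THEOREM 2.1.** *Let $A$ be any forecaster and let $\alpha\in(0,1]$. Run Replay on arbitrary instances $x_1,\dots,x_T$ and integers $m_1,\dots,m_T$, and put $V_t=\sum_{i\le t}m_i^2$. Then every $p_t$ lies in $[-1,1]$. The final sequence $s$ is a replay with $|s|\le(1+\alpha)V_T$, and for every $v\in[-1,1]^T$,*

$$\sum_{t=1}^Tm_t(v_t-p_t)\ \le\ \operatorname{Reg}(s,v)+\frac{12}{\sqrt\alpha}\sqrt{(1+\alpha)V_T-|s|}. \tag{4}$$

*Trial $t$ takes at most $4V_{t-1}^{3/2}$ calls, each on a sequence of length at most $2V_{t-1}$.*

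*Proof.* We fix a trial and show that $h(m)\le p_tm$ for every integer $m$. The first lemma handles large $|m|$.

**LEMMA 2.1.** *Every integer $m$ satisfies $h(m)\le|m|$. If $|m|>N$, then $h(m)\le-|m|$.*

*Proof of Lemma 2.1.* The cell $(0,0)$ gives

$$h(m)\le|m|-\kappa\big(\sqrt{Z+m^2}-\sqrt Z\big)\le|m|.$$

If $|m|>N$, then $m^2>\alpha Z/8$, so both $Z$ and $Z+m^2$ are below $9m^2/\alpha$. Hence

$$\sqrt{Z+m^2}-\sqrt Z=\frac{m^2}{\sqrt{Z+m^2}+\sqrt Z}\ge\frac{\sqrt\alpha\,|m|}{6}=\frac{2|m|}{\kappa}.\qquad∎$$

The second lemma is the embedding argument.

**LEMMA 2.2.** *For all integers $1\le a,b\le N$, we have $b\,h(-a)+a\,h(b)\le0$.*

*Proof of Lemma 2.2.* Since $N\ge1$, we have $Z>0$. Let $W_n$ be a simple symmetric random walk started at $0$. Let $\tau$ be its hitting time of $\{-a,b\}$, and put $\tau'=\min\{\tau,H\}$. The gambler's ruin formulas give

$$\Pr(W_\tau=b)=\frac a{a+b},\qquad \mathbb E\tau=\mathbb EW_\tau^2=ab.$$

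It therefore suffices to show that $\mathbb Eh(W_\tau)\le0$.

By induction on $n$, the cell $(n,W_n)$ is nonempty for every $n\le\tau'$. Put $\Delta=\beta W_\tau^2-\tau'$, so that $\Delta\ge-Z$. Using the cell $(\tau',W_{\tau'})$ in the definition of $h$ gives

$$h(W_\tau)\le g(\tau',W_{\tau'})+|W_\tau-W_{\tau'}|-\kappa\big(\sqrt{Z+\Delta}-\sqrt Z\big). \tag{5}$$

We bound the expectations of the three terms in turn.

Suppose $(n,j)$ is nonempty, with $n<H$ and $-a<j<b$. This cell makes both of its offers, so

$$g(n+1,j+\sigma)\le g(n,j)+\sigma A(s_{n,j},x_t)\qquad(\sigma=\pm1).$$

Thus $g(n,W_n)$, stopped at the bounded time $\tau'$, is a supermartingale. It follows that

$$\mathbb Eg(\tau',W_{\tau'})\le0. \tag{6}$$

From any position $j\in[-a,b]$, the expected remaining time is $(j+a)(b-j)\le N^2$. This is also the expected squared remaining displacement. Moreover, $\tau>H$ implies $\tau>Z$. The Markov property, Jensen's inequality, and Markov's inequality give

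$$\mathbb E|W_\tau-W_{\tau'}|\le N\Pr(\tau>H)\le\frac{Nab}{Z}\le\sqrt{\frac\alpha8}\,\frac{ab}{\sqrt Z}. \tag{7}$$

For the third term, note that $\mathbb E\Delta\ge\beta ab-ab=\alpha ab$. Also $\tau^2\le2\sum_{n=0}^{\tau-1}(\tau-n)$, so the bound on the remaining time gives $\mathbb E\tau^2\le2N^2ab$. Since $\Delta$ is a difference of two nonnegative numbers and $\beta\le2$,

$$\mathbb E\Delta^2\le\beta^2\,\mathbb EW_\tau^4+\mathbb E\tau^2\le6N^2ab\le\tfrac34\alpha Zab.$$

By (2),

$$\mathbb E\sqrt{Z+\Delta}-\sqrt Z\ge\frac{\alpha ab}{8\sqrt Z}. \tag{8}$$

Inserting (6), (7), and (8) into (5) yields

$$\mathbb Eh(W_\tau)\le\frac{ab\sqrt\alpha}{\sqrt Z}\Big(\frac1{\sqrt8}-\frac32\Big)<0.\qquad∎$$

We return to the theorem. Lemma 2.1 shows that $p_t\in[-1,1]$. It also gives $h(m)\le p_tm$ when $m=0$ or $|m|>N$. For $1\le m\le N$, that inequality holds by the definition of $p_t$.

It remains to treat $m=-a$ with $1\le a\le N$. The number $-h(-a)/a$ is at least $-1$ by Lemma 2.1. It is at least $h(b)/b$ for every $1\le b\le N$ by Lemma 2.2. So it is at least $p_t$, which means $h(-a)\le-p_ta$.

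Now sum $h(m_t)\le p_tm_t$ over the trials. The gains and the square roots telescope, and the final budget is $\beta V_T-|s|\ge0$. We obtain

$$G(s)+\sum_t|m_t-j_t|-\kappa\sqrt{\beta V_T-|s|}\ \le\ \sum_tm_tp_t.$$

Because $|v_t|\le1$, we also have $\sum_tm_tv_t\le\sum_tj_tv_t+\sum_t|m_t-j_t|$. Together these inequalities give (4).

Trial $t$ makes one call for each nonempty cell with $n<H$. Since $Z\le2V_{t-1}$ and $V_{t-1}$ is an integer, the number of calls is at most

$$H(2N+1)\le2V_{t-1}\big(\sqrt{V_{t-1}}+1\big)\le4V_{t-1}^{3/2}.$$

Each call is on a sequence of length at most $|s|+Z=\beta V_{t-1}$. ∎

If $A$ has bound $B$ against $v$, then (4) is at most $B((1+\alpha)V_T)+17\sqrt{V_T/\alpha}$. When $B(n)=\sqrt{kn}$, the Cauchy–Schwarz inequality turns (4) into

$$\sum_{t=1}^Tm_t(v_t-p_t)\le\sqrt{KV_T},\qquad K=(1+\alpha)\Big(k+\frac{144}\alpha\Big). \tag{9}$$

The choice $\alpha=1$ gives $K=2k+288$ for all values of $k$ simultaneously. For a known $k\ge144$, the choice $\alpha=12/\sqrt k$ gives $\sqrt K=\sqrt k+12$. In that case the leading constant of $A$ is preserved up to an additive $12$.

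## 3. SELF-CONFIDENT BOUNDS FROM REGRET BOUNDS

We first treat the two settings of [2] for an arbitrary forecaster. We then apply the results to particular comparison classes.

### 3.1. Regression and Classification

In *regression*, the learner sees $x_t$ and predicts $p_t\in[-1,1]$. It then receives a convex differentiable loss function $\ell_t\ge0$ satisfying

$$\ell_t'(p)^2\le2\Lambda\,\ell_t(p)\quad\text{for all }p. \tag{10}$$

The learner does not know $\Lambda$. Condition (10) holds for every nonnegative function on $\mathbb R$ whose derivative is $\Lambda$-Lipschitz. For the square loss $\frac12(y_t-p)^2$ it holds with $\Lambda=1$, whatever the real label $y_t$. Put

$$r_t=-\ell'_t(p_t),\qquad L_T=\sum_t\ell_t(p_t),\qquad L_v=\sum_t\ell_t(v_t).$$

In *classification*, the label is $y_t=\pm1$ and the loss of $p_t\in[-1,1]$ is $l_t=\frac12|y_t-p_t|$. Then $L_T=\sum_tl_t$ is an expected number of mistakes. The comparator pays the hinge loss $D_v=\sum_t\max\{0,1-y_tv_t\}$. This setting needs no table. The algorithm in Fig. 2 combines our budget with the clipping device of [2].

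---

**Parameters:** a forecaster $A$ and $\alpha\in(0,1]$. Put $\beta=1+\alpha$ and $Z^*=9\beta^2/\alpha$.

**Initialization:** $s$ is empty and $Z=0$.

**For** $t=1,2,\dots$:

- Receive $x_t$ and compute $a_t=A(s,x_t)$.
- If $Z\le Z^*$, predict $p_t=\operatorname{sign}(a_t)$, where $\operatorname{sign}(0)=1$. Otherwise put $c=1-\sqrt{Z^*/Z}$, and let $p_t$ be $a_t/c$ clipped to $[-1,1]$.
- Receive $y_t$. If $l_t>0$, append $(x_t,y_t)$ to $s$ and set $Z\leftarrow Z+2\beta l_t-1$.

**FIG. 2.** The reduction for classification.

---

**THEOREM 3.1.** *Fix a forecaster $A$, $\alpha\in(0,1]$, and $\delta>0$. Run Replay with $m_t$ equal to $r_t/\delta$ rounded toward zero. Suppose $A$ has bound $\sqrt{kn}$ against $v\in[-1,1]^T$. With $K$ as in (9) and $L'=L_v+2\delta T$,*

$$L_T\le L'+\sqrt{2\Lambda KL'}+2\Lambda K. \tag{11}$$

*Each trial takes at most $4(2\Lambda L_T/\delta^2)^{3/2}$ calls. There is also a deterministic algorithm, depending only on $A$ and $\alpha$, that satisfies (11) with $L'=L_v$ for all $T$ and all such $v$ and $k$. No computational claim is made for this last algorithm.*

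**THEOREM 3.2.** *Given a forecaster $A$ and a horizon $T$, there is a randomized algorithm with at most $32T^{3/2}$ calls per trial that has the following property. On every sequence of $T$ trials fixed in advance, if $A$ has bound $B$ against $v\in[-1,1]^T$, then*

$$\mathbb EL_T\le L_v+\sqrt{2\Lambda KL_v}+2\Lambda K,\qquad K=\Big(\frac{4B(8T)}{\sqrt T}+144\Big)^2.$$

*A deterministic algorithm attains the same bound if its running time is unrestricted.*

**THEOREM 3.3.** *The algorithm in Fig. 2 makes one call per trial. Its final sequence $s$ is a replay with $|s|\le2(1+\alpha)L_T$, and for every $v\in\mathbb R^T$,*

$$2L_T\le D_v+\operatorname{Reg}(s,v)+\frac6{\sqrt\alpha}\sqrt{2(1+\alpha)L_T-|s|}.$$

*In particular, if $A$ has bound $\sqrt{kn}$ against $v$, then*

$$L_T\le\tfrac12\big(D_v+\sqrt{K'D_v}+K'\big),\qquad K'=(1+\alpha)\Big(k+\frac{36}\alpha\Big).$$

Theorem 3.1 is deterministic and retains the leading constant. Theorem 3.2 gives up a constant factor. In exchange it allows any growth rate $B$, and its number of calls does not depend on the size of the labels.

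*Proof of Theorem 3.1.* We have $|\delta m_t|\le|r_t|$ and $|r_t-\delta m_t|\le\delta$. Convexity, (9), and (10) give

$$L_T-L_v\le\sum_tr_t(v_t-p_t)\le\sqrt{K\sum_tr_t^2}+2\delta T\le\sqrt{2\Lambda KL_T}+2\delta T.$$

Now (3) gives (11). The number of calls follows from $V_T\le2\Lambda L_T/\delta^2$.

For the last assertion, regard an algorithm as a map from histories $(x_1,\ell_1,\dots,\ell_{t-1},x_t)$ to $[-1,1]$. These maps form a compact space in the product topology. Take a cluster point of the algorithms with $\delta=1,\frac12,\frac13,\dots$. On any fixed finite sequence, $L_T$ depends continuously on finitely many coordinates. The cluster point therefore satisfies (11) with $\delta=0$. ∎

*Proof of Theorem 3.2.* Let $Q_t=\sum_{i\le t}r_i^2$. Let $q_t$ be the least number of the form $2^e$, $e\in\mathbb Z$, that is at least $\sqrt{Q_t}$. Put $q_t=0$ if $Q_t=0$.

While $q_{t-1}=0$, the algorithm predicts $0$. Afterwards it predicts with its current copy of Replay, run with $\alpha=1$. On seeing $r_t$ it acts as follows.

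- If $q_t>q_{t-1}$, it starts a fresh copy for the next trial. The present trial contributes at most $2|r_t|\le2q_t$ to $\sum_tr_t(v_t-p_t)$.
- If $q_t=q_{t-1}>0$, it puts $\delta=q_t/\sqrt T$. It rounds $r_t/\delta$ at random to an adjacent integer $m_t$ with mean $r_t/\delta$, and feeds $m_t$ to the current copy.

Trials with $q_t=0$ have $r_t=0$ and contribute nothing.

Consider the copy associated with a value $q$. Over the trials fed to it, $\sum r_t^2\le q^2$, and hence

$$\Big(\sum m_t^2\Big)^{1/2}\le q/\delta+\sqrt T=2\sqrt T.$$

Theorem 2.1 now gives the stated number of calls. It also gives

$$\sum\delta m_t(v_t-p_t)\le\delta\big(B(8T)+12\sqrt{8T}\big)\le q\big(B(8T)/\sqrt T+34\big).$$

The distinct values of $q$ sum to at most $2q_T\le4\sqrt{Q_T}$. Each rounding error $(r_t-\delta m_t)(v_t-p_t)$ has mean zero. Therefore

$$\mathbb EL_T-L_v\le4\big(B(8T)/\sqrt T+36\big)\,\mathbb E\sqrt{Q_T}\le\sqrt{2\Lambda K\,\mathbb EL_T},$$

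and (3) finishes the bound.

The deterministic algorithm predicts $\mathbb Ep_t$, which depends only on the data seen so far. By convexity its loss is at most $\mathbb EL_T$. ∎

*Proof of Theorem 3.3.* The budget decreases only when $Z>Z^*\ge9$, and then by at most $1$. So $Z\ge0$ throughout. Its final value is $2\beta L_T-|s|$.

Put $\kappa'=6/\sqrt\alpha$. Consider a trial with $l_t>0$, and let $\Delta=2\beta l_t-1=\alpha-\beta y_tp_t\in[-1,3]$. We claim that

$$y_ta_t-y_tp_t\le\kappa'\big(\sqrt{Z+\Delta}-\sqrt Z\big). \tag{12}$$

For any $z\ge Z^*$ we have $\Delta^2/z\le\alpha$. Since $\kappa'\beta/2=\sqrt{Z^*}$, inequality (2) gives

$$\kappa'\big(\sqrt{z+\Delta}-\sqrt z\big)\ge-\sqrt{Z^*/z}\;y_tp_t. \tag{13}$$

Suppose $Z>Z^*$. Either no clipping occurred and $a_t=cp_t$, or $p_t=-y_t$ and $y_ta_t\le-c$. In both cases $y_ta_t\le c\,y_tp_t$. So (13) with $z=Z$ gives (12).

Suppose $Z\le Z^*$. Then $p_t=-y_t$, $y_ta_t\le0$, and $\Delta>0$. The left side of (12) is at most $1$. The right side is decreasing in $Z$, and by (13) it is at least $1$ at $Z^*$. This proves the claim.

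Since $2l_t=1-y_tp_t$, summing (12) over the trials with $l_t>0$ gives

$$2L_T\le|s|-G(s)+\kappa'\sqrt{2\beta L_T-|s|}.$$

Furthermore,

$$|s|-G(s)=\sum_{t:\,l_t>0}(1-y_tv_t)+\operatorname{Reg}(s,v)\le D_v+\operatorname{Reg}(s,v).$$

This proves the first bound. In the square-root case, the Cauchy–Schwarz inequality gives $2L_T\le D_v+\sqrt{K'\cdot2L_T}$, and (3) applies. ∎

### 3.2. Arbitrary Comparison Classes

Let $F$ be a nonempty class of real functions. Its sequential Rademacher complexity [20] is

$$R_T(F)=\sup\ \mathbb E\,\sup_{f\in F}\sum_{t=1}^T\sigma_tf(x_t).$$

Here the $\sigma_t$ are independent uniform signs. The outer supremum is over *trees*, that is, rules choosing $x_t$ as a function of $\sigma_1,\dots,\sigma_{t-1}$.

Backward induction in the manner of Cover [4] shows that $R_T(F)$, when finite, is the optimal regret of a forecaster within $T$ trials. We recall the argument. Let $\Psi(s)$ be defined like $R_T(F)$, with the first $|s|$ examples fixed to be $s$. Let $A(s,x)$ be half the difference between the values of $\Psi$ at the extensions of $s$ by $(x,+1)$ and by $(x,-1)$. Their average is at most $\Psi(s)$, so $\Psi(s)-G(s)$ never increases. By Jensen's inequality, this quantity is at least the regret. Conversely, every forecaster has expected gain zero on random labels.

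**COROLLARY 3.1.** *Let $R_T=R_T(F)$ be finite, and let $L^*=\inf_{f\in F}\sum_t\ell_t(f(x_t))$.*

*(a) There is a deterministic algorithm, depending on $F$ and $T$, such that for all convex differentiable losses $\ell_t:\mathbb R\to[0,\infty)$ satisfying (10),*

$$L_T\le L^*+\sqrt{2\Lambda KL^*}+2\Lambda K,\qquad \sqrt K=236\,R_T/\sqrt T.$$

*(b) Suppose an algorithm guarantees $L_T\le L^*+\sqrt{2KL^*}+C$ for the square loss on all sequences of $T$ examples with real labels, where $C$ is any constant. Then $\sqrt K\ge R_T/\sqrt T$.*

*Proof.* Let $2\rho=\sup_x\sup_{f,f'\in F}|f(x)-f'(x)|$. Constant trees and Khintchine's inequality give $R_T\ge\rho\sqrt{T/2}$, so $\rho$ is finite. We may assume $\rho>0$.

For (a), let $\mu(x)$ be the midpoint of $\inf_ff(x)$ and $\sup_ff(x)$. The class of functions $(f-\mu)/\rho$ has values in $[-1,1]$ and complexity $R_T/\rho$. Restarting its optimal forecaster every $T$ trials gives $B(8T)=8R_T/\rho$. Apply Theorem 3.2 to the losses $p\mapsto\ell_t(\mu(x_t)+\rho p)$, which satisfy (10) with constant $\Lambda\rho^2$. The claim follows because

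$$32R_T/\sqrt T+144\rho\le236\,R_T/\sqrt T.$$

For (b), fix a tree, and let $M$ bound $|f(x)|$ over its finitely many instances and all $f\in F$. Use the labels $y_t=\lambda\sigma_t$ with $\lambda>0$. Then $\mathbb EL_T\ge\lambda^2T/2$, while

$$L^*\le\tfrac12(\lambda^2+M^2)T-\lambda\sup_f\sum_t\sigma_tf(x_t),\qquad 2L^*\le(\lambda+M)^2T.$$

The guarantee therefore implies

$$\lambda\,\mathbb E\sup_f\sum_t\sigma_tf(x_t)\le(\lambda+M)\sqrt{KT}+\tfrac12M^2T+C.$$

Divide by $\lambda$, let $\lambda\to\infty$, and take the supremum over trees. ∎

For a class of $\pm1$-valued functions with Littlestone dimension $d\ge1$, Alon *et al.* [1] proved $R_n=O(\sqrt{dn})$. The doubling trick and Theorem 3.3 then give $L^*+O(\sqrt{dL^*}+d)$ expected mistakes, where $L^*$ now counts the mistakes of the best function. Filmus *et al.* [6] established this rate for a known bound on $L^*$. Here no such bound is supplied.

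### 3.3. Countably Many Components and Shifting Targets

For linear comparators of dual norm at most $U$, we give the forecaster the normalized instance $x_t/\|x_t\|$, or $0$ if $x_t=0$. We predict $U\|x_t\|p_t$. As a function of $p_t$, the square loss then satisfies (10) with $\Lambda=U^2X^2$, where $X=\max_{t\le T}\|x_t\|$. So $X$ need not be known.

Let $w_1$ be a probability vector with countably many components, and let $d(u,w_1)=\sum_iu_i\ln(u_i/w_{1,i})$. The next lemma is of a known type [17]. A short proof appears in the Appendix.

**LEMMA 3.1.** *On instances with $\|x\|_\infty\le1$, some forecaster has regret at most $14\sqrt{(d(u,w_1)+1)n}$ against $x\mapsto u\cdot x$, for all $n$ and all probability vectors $u$.*

Apply the last part of Theorem 3.1 with $U=\alpha=1$. Then $2K\le1360\,(d(u,w_1)+1)$, and we obtain the following.

**COROLLARY 3.2.** *There is a deterministic algorithm, depending only on $w_1$, whose square loss satisfies*

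$$L_T\le L_u+37\sqrt{(d(u,w_1)+1)X^2L_u}+1360\,(d(u,w_1)+1)X^2$$

*for all $T$, all $x_t\in\ell_\infty$, all $y_t\in\mathbb R$, and all probability vectors $u$. Here $X=\max_{t\le T}\|x_t\|_\infty$ and $L_u=\sum_t\frac12(y_t-u\cdot x_t)^2$.*

For the square loss, this is the bound requested in [2, Section 4], with $d+1$ in place of $d$. The algorithm is the limit from Theorem 3.1, however, and not a tuned Winnow/EG update.

The added constant cannot be dropped. Without it, the choice $u=w_1$ would force $L_T\le L_{w_1}$ on every sequence. At the first trial where the prediction differed from $w_1\cdot x_t$, the label $w_1\cdot x_t$ would violate this inequality. So the algorithm could never learn.

Shifting targets are handled in the same way. Zhang, Lu, and Zhou [28] attain regret $O(\sqrt{(1+P)n})$ on the Euclidean unit ball, for linear losses of norm at most $1$, against every comparator sequence of path length $P$. The doubling trick removes their need to know $n$. By Theorem 3.1, there is then an algorithm that knows only $U$ and satisfies (1) with

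$$k=X^2U\Big(U+\sum_{t=2}^T\|u_t-u_{t-1}\|_2\Big)$$

against all sequences with $\|u_t\|_2\le U$. Neither the labels nor the instances need to be bounded in advance.

### 3.4. Perceptron-like Algorithms

The black box need not even output real numbers. Let $E\ne\{0\}$ be a normed space. Take its unit ball as the instance set, and let $F_E$ be the unit ball of its dual. A *classifier* is a forecaster with values $\pm1$. We say that it has *mistake-sum bound* $\gamma$ if

$$\Big\|\sum_i\sigma_ix_i\Big\|\le\gamma(n)$$

for every sequence of at most $n$ examples on which it errs in every trial.

Consider a classifier whose number of mistakes $M$ satisfies $M\le D_u+\|u\|_*\sqrt{kM}$ on all sequences and for all $u$, where $D_u$ is the hinge loss of $u$. The $p$-norm Perceptron [9] has a bound of this form. Taking the supremum over $\|u\|_*\le1$ shows that such a classifier has $\gamma(n)=\sqrt{kn}$.

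**THEOREM 3.4.** *A classifier with mistake-sum bound $\gamma$ yields a forecaster with regret at most $12\gamma(n)+5\sqrt n$ against $F_E$ within $n$ trials. In trial $i$, the forecaster makes $O(\log(i+1))$ calls to the classifier.*

*Proof.* We use bisection, as in defensive forecasting [27]. Fix a unit vector $e$ and a functional $\phi$ of norm one with $\phi(e)=1$. In trial $i$ put

$$\bar x_i=x_i-\phi(x_i)e,\qquad z_i(\theta)=(\bar x_i-\theta e)/4\quad(|\theta|\le2).$$

Then $\|\bar x_i\|\le2$ and $\|z_i(\theta)\|\le1$. Let $C(\theta)$ be the classifier's current prediction on $z_i(\theta)$. We choose a number $\theta_i$ by the first applicable rule below.

1. If $C(2)=1$, put $\theta_i=2$. If the label is $\sigma_i=-1$, feed the classifier $(z_i(2),-1)$. Otherwise feed it nothing.
2. If $C(-2)=-1$, put $\theta_i=-2$ and act symmetrically.
3. Otherwise, bisection finds two points at distance at most $1/\sqrt i$ where $C$ takes different values. Let $\theta_i$ be one of them. On receiving $\sigma_i$, feed $(z_i(\theta),\sigma_i)$ for the point $\theta$ with $C(\theta)\ne\sigma_i$.

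The classifier errs on every example it is fed.

Fix $u\in F_E$. In a trial where nothing is fed, $\sigma_i(u(\bar x_i)-\theta_i)\le0$. The functional $\tilde u=u+(1-u(e))\phi$ has norm at most $3$ and satisfies $4\tilde u(z_i(\theta))=u(\bar x_i)-\theta$. Applying it to the signed sum of the fed instances gives

$$\sum_{i\le n}\sigma_i\big(u(\bar x_i)-\theta_i\big)\le12\gamma(n)+\sum_{i\le n}i^{-1/2}\le12\gamma(n)+2\sqrt n.$$

Projected gradient descent on $[-1,1]$ with steps $2/\sqrt i$ [30] produces weights $\omega_i$ with

$$\sum_{i\le n}\sigma_i\phi(x_i)\big(u(e)-\omega_i\big)\le3\sqrt n.$$

The forecaster predicts $\theta_i+\omega_i\phi(x_i)$. Since $u(x_i)=u(\bar x_i)+u(e)\phi(x_i)$, adding the two inequalities proves the theorem. ∎

A single mistake on a unit vector shows that $k\ge1$. A Perceptron-like bound with constant $k$ thus gives regret at most $17\sqrt{kn}$. Theorems 3.1–3.3 then give self-confident regression and classification in $E$ with constants $O(k)$.

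Theorem 3.4 also applies to Spencer's balancing game [24]. An adaptive adversary presents $n$ vectors from the unit ball of $E$, and the player must sign each one on arrival. Let $\Gamma_n(E)$ be the infimum of the bounds on the norm of the final sum that the player can guarantee. The worst-case expected norm under uniformly random signs is $R_n(F_E)$.

**COROLLARY 3.3.** *If $\dim E\ge2$, then $\Gamma_n(E)\le R_n(F_E)\le20\,\Gamma_n(E)$ for every $n$.*

*Proof.* Signing against the optimal forecaster makes its gain nonpositive. This gives the first inequality.

For the second, turn a signing strategy into a classifier that predicts the opposite sign. Its guarantee also holds before time $n$, since the adversary can pad with zeros. Theorem 3.4 gives $R_n(F_E)\le12\Gamma_n(E)+5\sqrt n$.

By John's theorem [11], a plane in $E$ carries a Euclidean norm with $|x|/\sqrt2\le\|x\|\le|x|$. An adversary who presents Euclidean unit vectors orthogonal to the current sum forces $\Gamma_n(E)\ge\sqrt{n/2}$. Finally, $12+5\sqrt2<20$. ∎

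Random signs are therefore optimal in this game, up to a universal factor, in every such norm. For vectors fixed in advance, the comparable implication from infratype 2 to type 2 fails, as Talagrand showed [25].

## 4. CONCLUSIONS AND OPEN PROBLEMS

For scalar prediction against bounded comparators, self-confident bounds are consequences of worst-case regret bounds. The passage from one to the other uses only calls to the given forecaster and loses no logarithmic factor. It applies to all comparators simultaneously.

Three questions remain. First, our reductions for regression need a bound on the horizon to combine polynomial overhead with a horizon-free guarantee. We do not know whether both can be had without it. Second, we have no lower bound on the number of calls, so the $O(T^{3/2})$ of Theorem 3.2 may be improvable. Third, Replay uses the instance before it predicts. In general on-line convex optimization the direction of the gradient is revealed only afterwards, and we do not know whether an efficient reduction exists there.

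## APPENDIX A: PROOF OF LEMMA 3.1

*Proof.* We mix over learning rates, following [3, 13]. First fix a horizon $J$. Let $\xi$ be normal with mean $0$ and variance $1/J$, and put $\eta=|\xi|$. Write $a_t$ for the prediction in trial $t$, and define

$$S_{n,i}=\tfrac12\sum_{t\le n}\sigma_t(x_{t,i}-a_t),\qquad\Phi_n=\sum_iw_{1,i}\,\mathbb Ee^{\eta S_{n,i}-\eta^2n/2}.$$

In trial $n+1$, predict the average of the components $x_{n+1,i}$ with weights proportional to

$$w_{1,i}\,\mathbb E\big[\sinh(\eta)\,e^{\eta S_{n,i}-\eta^2(n+1)/2}\big].$$

The increments $S_{n+1,i}-S_{n,i}$ lie in $[-1,1]$ and have weighted average zero. For $|z|\le1$ we have $e^{\eta z}\le e^{\eta^2/2}+z\sinh\eta$. Hence $\Phi_{n+1}\le\Phi_n$, and so $\Phi_n\le1$ for all $n$.

For $n\le J$ and $S\ge0$,

$$\mathbb Ee^{\eta S-\eta^2n/2}\ge\mathbb Ee^{\xi S-\xi^2J/2}=\frac{1}{\sqrt2}\,e^{S^2/(4J)}.$$

Writing $S^+=\max\{S,0\}$, we conclude that

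$$\sum_iw_{1,i}\exp\big((S_{n,i}^+)^2/(4J)\big)\le1+\sqrt2<e.$$

The variational formula for relative entropy gives $\sum_iu_i(S^+_{n,i})^2\le4J(d(u,w_1)+1)$. By Jensen's inequality, the regret $2\sum_iu_iS_{n,i}$ is at most $4\sqrt{J(d(u,w_1)+1)}$.

Finally, run this forecaster successively with $J=1,2,4,\dots$. Every run begun within $n$ trials has $J\le n$, so the values of $\sqrt J$ sum to at most $(2+\sqrt2)\sqrt n$. Since $4(2+\sqrt2)<14$, the lemma follows. ∎
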